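# Allocation of Sensing Energy for Transmitter Localization with Independent Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the localization of a transmitter, posed as a test among $m$ hypotheses, by sensors with independent Gaussian noise whose variance is inversely proportional to the sensing time. The task is to divide an energy budget among the sensors so as to minimize the error probability of the maximum a posteriori (MAP) rule. This error is not convex, and earlier methods optimize surrogates for it.

We prove guarantees on the MAP error itself that do not depend on $m$. For any $\delta\in(0,1]$, a randomized polynomial-time algorithm spends $1+\delta$ times the budget and has expected error at most $7(1+\delta)/\delta$ times the optimum, plus an inverse-polynomial tolerance. It is NP-hard to achieve any factor below $(1+\delta)/\delta$, so this trade-off is optimal up to the constant 7. With $O(\delta^{-3}\log(2/\delta))$ times the budget, the error factor drops to $1+\delta$. The results come from an approximate convexity property of the MAP error. We extend them to selecting a subset of sensors, when signal-to-noise ratios are bounded and the selected sensors may listen slightly longer, and to the worst-case error.

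## I. INTRODUCTION

A spectrum monitoring system locates an unauthorized transmitter from the power readings of battery-operated sensors. Bhattacharya, Zhan, Maji, Gupta, Das and Djurić [1] model each candidate configuration of the transmitter as a Gaussian hypothesis. They ask which sensors minimize the MAP error under a budget. Their greedy algorithm replaces the error by its union bound, and the guarantee they state is
$$P_{\rm err}\le 0.37+0.63\,k\,P_{\rm err}({\rm OPT}),$$
where $k$ can grow with the number $m$ of hypotheses. They list stronger guarantees as future work.

The question underneath is how much energy an efficient algorithm needs in order to compete with the best design on the true error. We consider it in the setting suggested by the non-uniform cost experiment of [1], where a sensor can spend more energy to average more samples. The budget is then divided as sensing time.

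**Our Contributions.** All results assume known means and independent Gaussian noise. The geometry of the means, the priors and $m$ are arbitrary.

1) We prove that the MAP error is approximately convex. The average of any collection of designs, scaled by $\lambda>1$, has at most $7\lambda/(\lambda-1)$ times their average error (Theorem 1).

2) We give a randomized algorithm that uses $1+\delta$ times the budget and has error factor $7(1+\delta)/\delta$. With other parameters it uses $O(\delta^{-3}\log(2/\delta))$ times the budget and has error factor $1+\delta$. Both bounds hold in expectation, up to an additive $\zeta$, in time polynomial in the input size, $1/\delta$ and $1/\zeta$ (Theorem 2).

3) We extend the first guarantee to subset selection. Let $\rho$ bound each sensor's signal-to-noise ratio (SNR). Then $\lceil(1+(1+\delta)\rho/4)B\rceil$ sensors, each listening $1+\delta$ times as long, compete with the best $B$ sensors (Theorem 3).

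4) For a small target $\varepsilon$ on the worst-case error, we meet the target itself, with probability at least $1/2$, at $1+O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ times any budget that admits it (Theorem 4).

5) We prove that with $\lambda$ times the energy budget, any error factor below $\lambda/(\lambda-1)$ is NP-hard to achieve (Theorem 5).

## II. BACKGROUND AND MOTIVATION

**Problem Setting.** There are hypotheses $H_1,\dots,H_m$ with priors $\pi_i>0$, and $n$ sensors. Let $x_{is}$ be the mean reading of sensor $s$ under $H_i$, divided by the noise standard deviation at unit sensing time. A *design* $\tau\in\mathbb R_+^n$ gives each sensor a sensing time. Under $H_i$ the normalized readings are
$$Y_s=\sqrt{\tau_s}\,x_{is}+Z_s,\qquad Z\sim N(0,I_n).$$
We write $\mathbb E_i$ for expectation under $H_i$, $\gamma$ for the standard Gaussian measure, and $Q$ for the Gaussian tail function.

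**MAP Localization.** The MAP rule minimizes the average error over all decoders. Its error $P_{\rm err}(\tau)$ is nonincreasing in each $\tau_s$. Independent readings from designs $\tau$ and $\tau'$ are together equivalent to a reading from $\tau+\tau'$.

**Limits of the Usual Surrogates.** Consider $m$ equiprobable orthogonal signals of energy $E$, and fix $\omega>0$. As $m\to\infty$, the MAP error tends to 0 if $E\ge(2+\omega)\ln m$ and to 1 if $E\le(2-\omega)\ln m$ [2]. The error is therefore far from convex. The union bound $(m-1)Q(\sqrt{E/2})$ becomes small only near $E=4\ln m$, so a design certified by it can need twice the necessary energy.

Conditional entropy is convex and sees the correct threshold. However, it can charge about $\ln m$ for an unresolved location, whereas the error charges 1. A few hopeless locations can then absorb the budget. Our approach keeps the entropy and reweights the hypotheses so that none is charged more than a constant.

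## III. ALLOCATION OF SENSING ENERGY

We first formulate the problem and collect properties of conditional entropy. We then introduce the reweighting, derive approximate convexity, and turn the argument into an algorithm. Proofs are in the appendices.

### A. Problem Formulation

For $B\ge1$, let
$$\mathcal P=\Big\{y\in[0,1]^n:\sum_s y_s\le B\Big\},\qquad {\rm OPT}=\min_{y\in\mathcal P}P_{\rm err}(y).$$
This covers two problems.

- *Energy allocation.* Sensor $s$ costs $c_s>0$ per unit time, and $\sum_s c_s\tau_s\le B_0$. Substituting $y_s=c_s\tau_s/B_0$ and multiplying $x_{is}$ by $\sqrt{B_0/c_s}$ gives $\mathcal P$ with $B=1$.
- *Subset selection,* as in [1]. The indicator $\mathbf 1_T$ of every set $T$ of at most $B$ sensors lies in $\mathcal P$. Hence OPT is at most the error of the best such set.

A design $\lambda y$ with $y\in\mathcal P$ uses at most $\lambda$ times the budget. Running times count arithmetic operations, exponentials, logarithms and random samples. The hypotheses are listed explicitly.

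### B. Properties of Conditional Entropy

Let $\nu\in\mathbb R_+^m$ be weights with total $|\nu|$. Let $q^\nu(Y)$ be the posterior under the prior $\nu/|\nu|$. At design $\tau$, define
$$F_\nu(\tau)=\min_q\sum_i\nu_i\,\mathbb E_i[-\ln q_i(Y)],\qquad V_{\nu,s}(\tau)=\tfrac12\min_f\sum_i\nu_i\,\mathbb E_i\big(x_{is}-f(Y)\big)^2. \tag{1}$$
The first minimum is over maps from readings to probability vectors, and is attained at $q^\nu$. Thus $F_\nu$ is $|\nu|$ times the conditional entropy of the hypothesis. Both quantities in (1) are nondecreasing in $\nu$ and nonincreasing in $\tau$.

Suppose $\nu\le\pi$. A decoder that samples from $q^\nu(Y)$ errs under $H_i$ with probability $\mathbb E_i[1-q_i^\nu]\le\mathbb E_i[-\ln q^\nu_i]$. Therefore
$$P_{\rm err}(\tau)\le\sum_i(\pi_i-\nu_i)+F_\nu(\tau). \tag{2}$$

We use two published facts.

**Fact 1** ([3], [4]). *The gradient of $F_\nu$ is $-V_\nu$. Its Hessian has entries $\frac{|\nu|}2\mathbb E[{\rm Cov}(X_r,X_s\mid Y)^2]$, where $X=x_i$ with probability $\nu_i/|\nu|$. The Hessian is positive semidefinite, so $F_\nu$ is convex on $\mathbb R^n_+$.*

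**Fact 2** (reverse hypercontractivity [5]). *For independent standard Gaussian vectors $Z,Z'$, a measurable set $K$, and $0\le r<1$,*
$$\mathbb E\ln\Pr\big(rZ+\sqrt{1-r^2}\,Z'\in K\mid Z\big)\ge\frac{\ln\gamma(K)}{1-r^2}.$$

Fact 2 converts small error into small entropy at a slightly higher energy. This use of it is due to Liu, van Handel and Verdú [6].

**Lemma 1.** *Suppose a deterministic decoder at design $\tau^*$ errs with probability $\varepsilon_i$ under $H_i$. Then for all $c>1$ and all weights $\mu$,*
$$F_\mu(c\tau^*)\le\frac c{c-1}\sum_{i:\,\mu_i>0}\mu_i\ln\frac1{1-\varepsilon_i}.$$

### C. Balanced Weights and Approximate Convexity

Lemma 1 says nothing useful about hypotheses that the optimal design abandons, and an algorithm does not know which these are. The next lemma is the key step. It shows that a single direction $g$, computed without this knowledge, controls the entropy of *every* subset of the hypotheses.

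Fix $1<c<a$ and put $b=2a-c$. For a design $\tau$ and positive weights $\nu$, let
$$h_i=\mathbb E_i[-\ln q_i^\nu(Y)]\ \text{ at design }a\tau,\qquad g=\int_a^bV_\nu(\sigma\tau)\,d\sigma. \tag{3}$$

**Lemma 2.** *Let $G$ be any set of hypotheses, let $\mu=\nu\mathbf 1_G$, and let $\Delta=F_\nu(a\tau)-F_\mu(a\tau)$. For every design $\tau^*$,*
$$F_\mu(a\tau)\le F_\mu(c\tau^*)+\frac c{a-c}\big(\Delta+\langle g,\tau^*-\tau\rangle\big). \tag{4}$$
*Moreover,*
$$\sum_{i\in G}\nu_ih_i\le F_\mu(a\tau)+\sum_{i\notin G}\nu_i,\qquad \Delta\le\sum_{i\notin G}\nu_i(1+h_i). \tag{5}$$

If $\nu_i(1+h_i)=\pi_i$, then (5) charges each excluded hypothesis only its prior probability, however large its entropy. This motivates the following definition.

**Definition.** Fix $L\ge1$. Consider a random triple $(\tau,\nu,\tau^*)$ with $0<\nu\le\pi$ and with $\tau^*$ independent of $(\tau,\nu)$. It is *$\zeta$-balanced* if
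$$\sum_i\Big|\mathbb E\big[\nu_i(1+h_i/L)\big]-\pi_i\Big|\le\zeta\qquad\text{and}\qquad\mathbb E\langle g,\tau^*-\tau\rangle\le\zeta. \tag{6}$$

**Lemma 3.** *Let $(\tau,\nu,\tau^*)$ be $\zeta$-balanced, and let $R=\mathbb E\,P_{\rm err}(\tau^*)$.*

*(i) If $L=1$ and $c=\sqrt a$, then*
$$\mathbb E\,P_{\rm err}(a\tau)\le\mathbb E\Big[\sum_i(\pi_i-\nu_i)+F_\nu(a\tau)\Big]\le\frac a{a-1}\,(6.33\,R+9\zeta).$$

*(ii) If $0<\delta\le\frac12$, $L=\delta^{-1}\ln(1/\delta)$, $c=2$ and $a=2+L/\delta^2$, then*
$$\mathbb E\,P_{\rm err}(b\tau)\le(1+20\delta)R+\zeta\,{\rm poly}(1/\delta).$$

When $\tau$ is the mean of $\tau^*$, the second condition in (6) holds automatically. This gives our structural result.

**Theorem 1.** *Let $\tau^1,\dots,\tau^N$ be designs with average $\bar\tau$ and average MAP error $\bar R$. For every $\lambda>1$,*
$$P_{\rm err}(\lambda\bar\tau)\le\frac{7\lambda}{\lambda-1}\,\bar R.$$
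*For every $\delta\in(0,1]$, also $P_{\rm err}(\lambda\bar\tau)\le(1+\delta)\bar R$ for some $\lambda=O(\delta^{-3}\log(2/\delta))$ depending only on $\delta$.*

The factor $\lambda/(\lambda-1)$ cannot be improved. Take the orthogonal signals of §II. Let a fraction $\alpha<1/\lambda$ of the designs be just above the threshold, and let the rest be zero. Then $\bar R\to1-\alpha$, while $P_{\rm err}(\lambda\bar\tau)\to1$.

### D. Reweighted Entropy Algorithm (REA)

REA enforces both conditions of (6) on average over its rounds. It updates the design by stochastic gradient steps, and it updates the weights by a feedback rule. A floor $\theta$ on the sensing times keeps the gradient estimates bounded.

---

**Algorithm 1** Reweighted Entropy Algorithm (REA).

**INPUT:** Means, priors, $B$, and parameters $a,c,L,\theta,\zeta$.
**OUTPUT:** A point of $\mathcal P$.

Set $b=2a-c$, $\Lambda=\ln(2m/\zeta)$, and $N=\big\lceil\max\{2(1+\Lambda)/\zeta,\ (n/\theta\zeta)^2\}\big\rceil$. Start from $y=0$ and $w=\mathbf 1$. Repeat $N$ times:

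1. Set $\tau=y+\theta\mathbf 1$ and $\nu_i=\pi_iw_i$.
2. For each $i$, simulate $Y$ under $H_i$ at design $a\tau$. Set $\hat h_i=\min\{\Lambda,-\ln q_i^\nu(Y)\}$.
3. Draw $\sigma$ uniformly from $[a,b]$ and a hypothesis from $\nu/|\nu|$, and simulate $Y$ at design $\sigma\tau$. Set $\hat g_s=\frac12(b-a)|\nu|\,{\rm Var}(X_s\mid Y)$.
4. Set $w_i\leftarrow w_i+\big[1-w_i(1+\hat h_i/L)\big]/(1+\Lambda)$ for each $i$.
5. Set $y$ to the Euclidean projection of $y+\theta\hat g/\sqrt N$ onto $\mathcal P$.

Return $\tau/(1+n\theta)$ from a uniformly random round.

---

**Lemma 4.** *Let $(\tau,\nu)$ be taken from a uniformly random round of REA, with $\zeta\in(0,1)$. For every $y^*\in\mathcal P$, the triple $(\tau,\nu,y^*)$ is $\zeta$-balanced.*

**Theorem 2.** *Let $\delta\in(0,1]$ and $\zeta\in(0,1)$. With suitable parameters, REA runs in time ${\rm poly}(m,n,1/\delta,1/\zeta)$ and returns $y\in\mathcal P$ satisfying whichever of the following is requested:*

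*(i)* $\ \mathbb E\,P_{\rm err}\big((1+\delta)y\big)\le\dfrac{7(1+\delta)}{\delta}\,{\rm OPT}+\zeta$;

*(ii)* $\ \mathbb E\,P_{\rm err}(\lambda y)\le(1+\delta)\,{\rm OPT}+\zeta$, *where* $\lambda=O(\delta^{-3}\log(2/\delta))$.

### E. Generalizations

**Selecting a Subset.** Let $\rho=\max_{s,i,j}(x_{is}-x_{js})^2$ be the largest SNR of a single sensor. The output of REA can be rounded to a set of sensors that all listen for the same time.

**Theorem 3.** *Let $\delta\in(0,1]$, $\lambda=1+\delta$, $\lambda'\ge\lambda$, and $K=\lambda/\lambda'+\lambda\rho/4$. In time ${\rm poly}(m,n,1/\delta,1/\zeta)$ one can find a random set $T$ with $|T|\le\lceil KB\rceil$ and*
$$\mathbb E\,P_{\rm err}(\lambda'\mathbf 1_T)\le\frac{7(1+\delta)}\delta\,{\rm OPT}+\zeta.$$

Taking $\lambda'=\lambda$ gives the bound quoted in §I. If $\lambda\rho<4$, taking $\lambda'=\lambda/(1-\lambda\rho/4)$ gives $K=1$. For weak sensors and integer $B$, we therefore keep the original budget of $B$ sensors and lengthen the sensing time by a factor $1+\delta+O(\rho)$.

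**Worst-Case Error.** An intruder may choose its location. Let $W(\tau)$ be the minimum, over randomized decoders, of the largest error under any hypothesis. For this criterion the error target need not be relaxed.

**Theorem 4.** *Let $\varepsilon$ be below a sufficiently small absolute constant, and suppose $W(y^*)\le\varepsilon$ for some $y^*\in\mathcal P$. In time ${\rm poly}(m,n,1/\varepsilon)$ one can find $y\in\mathcal P$ such that, with probability at least $1/2$,*
$$W(\lambda y)\le\varepsilon,\qquad\text{where }\ \lambda=1+O\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big).$$

**Network Lifetime.** Rotating among sets of sensors is proposed in [1] as a way to extend lifetime. Theorem 1 bounds the benefit when sensing times are adjustable. Suppose sensor $s$ has battery for total time $E_s$, and some fixed schedule lasts $N$ rounds with average error $\bar R$. Then the static design $\tau_s=\lambda E_s/N$ lasts $\lfloor N/\lambda\rfloor$ rounds with error at most $7\lambda\bar R/(\lambda-1)$.

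## IV. HARDNESS OF APPROXIMATION

The dependence on $\delta$ in Theorem 2(i) is unavoidable for efficient algorithms.

**Theorem 5.** *Fix $\lambda>1$ and $\eta>0$. Given an energy allocation instance with uniform priors, unit costs and budget $B_0$, it is NP-hard to distinguish the following cases:*

- *some design of cost $B_0$ has MAP error at most $1-1/\lambda+\eta$;*
- *every design of cost $\lambda B_0$ has MAP error at least $1-\eta$.*

The error of a given design can be estimated by simulation. Hence, unless ${\rm NP}\subseteq{\rm BPP}$, no polynomial-time algorithm with $\lambda$ times the budget attains a factor below $\lambda/(\lambda-1)$, even with a small additive tolerance. Theorem 2(i) is thus optimal within a factor 7. An error factor of $1+\delta$ requires at least $1+1/\delta$ times the budget, so some overhead in Theorem 2(ii) is also necessary.

## V. RELATED WORK

**Sensor Selection for Hypothesis Testing.** The closest work is [1], from which we take the problem. None of its theorems is used here. For two hypotheses, selection by divergences and error exponents is studied in [7], [8]. For many hypotheses, [9], [10] give greedy guarantees for objectives based on limiting beliefs and misclassification penalties. Gan, Jia and Li [11] approximate the cost of active testing, with ratios that depend on $m$ and on a separation parameter. We know of no earlier polynomial-time guarantee on the MAP error with energy overhead arbitrarily close to 1 and an error factor independent of $m$.

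**Design by Mutual Information.** Submodularity of mutual information for conditionally independent sensors is the basis of [12]. Power allocation by its gradient appears in [13]. These works optimize the information itself. Lemmas 2 and 3, which transfer such optimization to the error in the presence of unresolvable hypotheses, are the main new step here.

**Borrowed Techniques.** Limiting the weight of hard examples is familiar from smooth boosting [14]. Lemma 4 uses Zinkevich's analysis of online gradient steps [15], and Theorem 3 uses pipage rounding [16]. The threshold step in Theorem 4 follows Tillich and Zémor [17]. Our reduction starts from Label Cover [18], [19] and hides one question among many, in the spirit of Feige and Kilian [20].

## VI. CONCLUSION

For independent Gaussian sensors with adjustable sensing times, we have determined within a factor 7 the best error guarantee available in polynomial time with $1+\delta$ times the budget, assuming ${\rm NP}\not\subseteq{\rm BPP}$. It is of order $1/\delta$, regardless of the number of hypotheses.

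The exact constant remains open, as does the gap between $\delta^{-1}$ and $\delta^{-3}\log(2/\delta)$ in the energy needed for error factor $1+\delta$. Our subset guarantee depends on $\rho$ and needs a longer sensing time. Correlated noise and distance-weighted error are not covered.

## APPENDIX A: PROOF OF LEMMA 1

Let $A_i$ be the decision regions of the decoder, and let $u_i=(\sqrt{\tau^*_s}\,x_{is})_s$. Then $\gamma(A_i-u_i)=1-\varepsilon_i$. Given a reading $Y$ at design $c\tau^*$, define the probability vector
$$q_i(Y)=\Pr\big(Y/\sqrt c+\sqrt{1-1/c}\,Z'\in A_i\mid Y\big).$$
Under $H_i$ we have $Y/\sqrt c=u_i+Z/\sqrt c$. Fact 2 with $r^2=1/c$ and $K=A_i-u_i$ gives
$$\mathbb E_i[-\ln q_i]\le\frac c{c-1}\ln\frac1{1-\varepsilon_i}.$$
Substituting this $q$ in (1) proves the lemma. $\square$

## APPENDIX B: PROOF OF LEMMA 2

The convex function $F_\mu$ lies above its tangent at $\sigma\tau$. Evaluating at $c\tau^*$ gives
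$$c\langle V_\mu(\sigma\tau),\tau^*\rangle\ge F_\mu(\sigma\tau)+\sigma\langle V_\mu(\sigma\tau),\tau\rangle-F_\mu(c\tau^*).$$
Integrate over $\sigma\in[a,b]$. On the left use $V_\mu\le V_\nu$. On the right use $F_\mu(\sigma\tau)\ge F_\mu(b\tau)$, $\sigma\ge a$, and $\langle V_\mu(\sigma\tau),\tau\rangle=-\frac d{d\sigma}F_\mu(\sigma\tau)$. We obtain
$$c\langle g,\tau^*\rangle\ge(b-a)\big[F_\mu(b\tau)-F_\mu(c\tau^*)\big]+a\big[F_\mu(a\tau)-F_\mu(b\tau)\big].$$
Since $F_\nu\ge F_\mu$, we also have
$$\langle g,\tau\rangle=F_\nu(a\tau)-F_\nu(b\tau)\le\Delta+F_\mu(a\tau)-F_\mu(b\tau).$$
Subtract $c$ times this inequality from the previous one. Because $b-a=a-c$, the terms in $F_\mu(b\tau)$ cancel, leaving
$$c\langle g,\tau^*-\tau\rangle\ge(a-c)\big[F_\mu(a\tau)-F_\mu(c\tau^*)\big]-c\Delta.$$
This is (4).

For (5), we may assume $G\ne\emptyset$. Work at design $a\tau$, and let $p(Y)=\sum_{i\notin G}q_i^\nu(Y)$. For $i\in G$ we have $q_i^\mu=q_i^\nu/(1-p)$. Taking expectations under the prior $\nu/|\nu|$,
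$$\sum_{i\in G}\nu_ih_i-F_\mu(a\tau)=|\nu|\,\mathbb E\Big[(1-p)\ln\frac1{1-p}\Big]\le|\nu|\,\mathbb E\,p=\sum_{i\notin G}\nu_i.$$
This is the first inequality. Adding $\sum_{i\notin G}\nu_ih_i$ to both sides gives the second. $\square$

## APPENDIX C: PROOFS OF LEMMA 3 AND THEOREM 1

Let $\varepsilon_i$ be the conditional errors of the MAP rule at $\tau^*$, so that $R=\mathbb E\sum_i\pi_i\varepsilon_i$. In both parts, $G$ depends only on $\tau^*$ and is therefore independent of $(\tau,\nu)$. Put $\beta=\mathbb E\sum_{i\notin G}\pi_i$. Since $1+h_i\le L(1+h_i/L)$, (5) and (6) give
$$\mathbb E\Delta\le L(\beta+\zeta). \tag{7}$$

**Part (i).** Take $G=\{i:\varepsilon_i\le1-1/e\}$. As $c=\sqrt a$, we can define
$$k=\frac c{c-1}=\frac a{a-c}\le\frac{2a}{a-1}.$$
Add $\Delta$ to both sides of (4) and take expectations. By Lemma 1, (6), (7) and $\nu\le\pi$,
$$\mathbb EF_\nu(a\tau)\le k\,\mathbb E\sum_i\pi_i\min\Big\{1,\ln\frac1{1-\varepsilon_i}\Big\}+2k\zeta\le\frac{e}{e-1}\,kR+2k\zeta.$$
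The last step uses convexity of $-\ln(1-\varepsilon)$ on $[0,1-1/e]$. By (6) with $L=1$,
$$\mathbb E\sum_i(\pi_i-\nu_i)\le\mathbb EF_\nu(a\tau)+\zeta.$$
The claim follows from (2) and $4e/(e-1)<6.33$.

**Part (ii).** Write $\lesssim$ for an inequality that holds up to an additive $\zeta\,{\rm poly}(1/\delta)$. Take $G=\{i:\varepsilon_i\le1-\delta\}$, so that $\beta\le2R$. On $G$, convexity gives $-\ln(1-\varepsilon_i)\le2\varepsilon_i\ln(1/\delta)$. Lemma 1 then yields $\mathbb EF_\mu(2\tau^*)\le4\delta LR$. By (4), (6) and (7),
$$\mathbb EF_\mu(a\tau)\lesssim4\delta LR+4\delta^2R\le6\delta LR,\qquad\mathbb EF_\nu(a\tau)\lesssim6\delta LR+2LR\le5LR.$$
By (6), (5) and $2/L\le3\delta$,
$$\mathbb E\sum_{i\in G}(\pi_i-\nu_i)\lesssim\frac1L\,\mathbb E\sum_{i\in G}\nu_ih_i\lesssim\frac{6\delta LR+2R}{L}\le9\delta R. \tag{8}$$

Next let $J=F_\nu(b\tau)-F_\nu(b\tau+\tau^*)$. By convexity, and because $V_\nu(\sigma\tau)$ is nonincreasing in $\sigma$,
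$$J\le\langle V_\nu(b\tau),\tau^*\rangle\le\frac{\langle g,\tau^*\rangle}{b-a}.$$
Also $\mathbb E\langle g,\tau^*\rangle\le\mathbb E\langle g,\tau\rangle+\zeta\le\mathbb EF_\nu(a\tau)+\zeta$, and $b-a=L/\delta^2$. Hence
$$\mathbb EJ\lesssim5\delta^2R. \tag{9}$$

We now build a decoder for the design $b\tau$. Work under the prior $\nu/|\nu|$, and let $Y$ and $Y^*$ be conditionally independent readings at $b\tau$ and $\tau^*$. The decoder sees $Y$, samples a substitute for $Y^*$ from the conditional law of $Y^*$ given $Y$, and applies the original MAP rule for $\tau^*$. Let $e_i$ be its error under $H_i$.

Compare the true joint law of (hypothesis, $Y$, $Y^*$) with the law in which the substitute replaces $Y^*$. The Kullback–Leibler divergence of the first from the second is the conditional mutual information $J/|\nu|$. For probability measures $P,P'$ and any event $A$,
$$\big(\sqrt{P(A)}-\sqrt{P'(A)}\big)^2\le\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le D(P\|P').$$
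Applied to the error event, this gives
$$\sum_i\nu_ie_i\le\Big(\sqrt{\textstyle\sum_i\nu_i\varepsilon_i}+\sqrt J\Big)^2\le(1+\delta)\sum_i\nu_i\varepsilon_i+(1+1/\delta)J.$$
Finally, $P_{\rm err}(b\tau)\le\sum_i(\pi_i-\nu_i)+\sum_i\nu_ie_i$, and $1\le(1+2\delta)\varepsilon_i$ for $i\notin G$. Thus
$$P_{\rm err}(b\tau)\le(1+2\delta)\sum_i\pi_i\varepsilon_i+\sum_{i\in G}(\pi_i-\nu_i)+(1+1/\delta)J.$$
By (8) and (9), the expectation is $\lesssim(1+2\delta+9\delta+7.5\delta)R$. $\square$

**Proof of Theorem 1.** Set $\tau=\bar\tau$, and let $\tau^*$ be uniform on $\tau^1,\dots,\tau^N$. Then $\mathbb E\langle g,\tau^*-\tau\rangle=0$ for any fixed $\nu$. For weights with $|\nu|\le1$,
$$\mathbb E_i[1/q_i^\nu]=|\nu|/\nu_i\le1/\nu_i. \tag{10}$$
Jensen's inequality then gives $h_i\le\ln(1/\nu_i)$.

Write $\nu_i=\pi_iw_i$. For small enough $w_0>0$, the continuous map $w\mapsto(1/(1+h_i/L))_i$ therefore sends $[w_0,1]^m$ into itself. By Brouwer's theorem it has a fixed point, and this makes the triple $0$-balanced. Apply Lemma 3(i) with $a=\lambda$, and Lemma 3(ii) with $\delta/20$ in place of $\delta$. $\square$

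## APPENDIX D: PROOFS OF LEMMA 4 AND THEOREM 2

**Weights.** Step 4 replaces $w_i$ by
$$w_i\Big(1-\frac{1+\hat h_i/L}{1+\Lambda}\Big)+\frac1{1+\Lambda}.$$
Since $0\le\hat h_i\le\Lambda$ and $L\ge1$, the weight stays in $(0,1]$. Summing the increments over all rounds shows that the average of $1-w_i(1+\hat h_i/L)$ has absolute value at most $(1+\Lambda)/N$.

By (10) and Markov's inequality, $-\ln q_i^\nu$ exceeds $z$ under $H_i$ with probability at most $e^{-z}/\nu_i$. Conditionally on the past, therefore,
$$0\le\nu_i(h_i-\mathbb E\hat h_i)\le e^{-\Lambda}.$$
The first sum in (6) is thus at most $(1+\Lambda)/N+me^{-\Lambda}\le\zeta$.

**Design.** Conditionally on the past, $\mathbb E\hat g=g$. Since $Y_s=\sqrt{\sigma\tau_s}X_s+Z_s$,
$${\rm Var}(X_s\mid Y)=\frac{{\rm Var}(Z_s\mid Y)}{\sigma\tau_s}\le\frac{\mathbb E[Z_s^2\mid Y]}{a\theta}. \tag{11}$$
Using $\mathbb EZ_s^4=3$, $b-a<a$ and $|\nu|\le1$, we get $\mathbb E\|\hat g\|^2\le n/\theta^2$.

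Let $\kappa=\theta/\sqrt N$, and let $y'$ be the iterate following $y$. Projection does not increase the distance to $y^*$, so
$$2\kappa\langle\hat g,y^*-y\rangle\le\|y-y^*\|^2-\|y'-y^*\|^2+\kappa^2\|\hat g\|^2.$$
Sum over the rounds and use $\|y^*\|^2\le n$. For a uniformly random round,
$$\mathbb E\langle g,y^*-y\rangle\le\frac n{\theta\sqrt N}\le\zeta.$$
As $g\ge0$ and $\tau\ge y$, the second condition in (6) follows. $\square$

**Proof of Theorem 2.** The output lies in $\mathcal P$, because $\tau_s\le1+n\theta$ and $\sum_s\tau_s\le B+n\theta\le B(1+n\theta)$. Let $y^*$ attain OPT, and run REA with tolerance $\zeta/{\rm poly}(1/\delta)$.

For (i), take $L=1$, $\theta=\delta/(11n)$, $a=(1+\delta)/(1+n\theta)$ and $c=\sqrt a$. Then $1+\delta$ times the output equals $a\tau$, and $a/(a-1)=1.1(1+\delta)/\delta$. Lemmas 3(i) and 4 give the claim, since $6.33\cdot1.1<7$.

For (ii), take $\theta=1/n$ and the parameters of Lemma 3(ii) for $\delta/20$. Then $2b$ times the output equals $b\tau$, so $\lambda=2b$ works.

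Each round takes polynomial time, and $N$ is polynomial. $\square$

## APPENDIX E: PROOF OF THEOREM 3

Let $y$ be the output in Theorem 2(i), and let $\nu$ be the weights of the same round. By (2) and Lemma 3(i), it suffices to round $y$ so that
$$\mathbb E_TF_\nu(\lambda'\mathbf 1_T)\le F_\nu(\lambda y). \tag{12}$$
Put $p_s=\min\{1,Ky_s\}$. First include each sensor independently with probability $p_s$. We pass from $\lambda y$ to this random design one sensor at a time.

Fix $s$, and condition on the designs and readings of all other sensors. The mean $X_s$ then has some variance $v$ and lies in an interval of length $\sqrt\rho$. Sensing for time $\lambda y_s$ yields information at most $\frac12\ln(1+\lambda y_sv)\le\lambda y_sv/2$.

At time $\lambda'$, Hoeffding's lemma shows that the centered reading is sub-Gaussian with variance proxy $S=1+\lambda'\rho/4$. The variational formula for divergence gives
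$$D\big(P_{Y_s\mid X_s=x}\,\|\,P_{Y_s}\big)\ge\sup_{z}\Big[z\sqrt{\lambda'}\,(x-\mathbb EX_s)-\frac{z^2S}2\Big]=\frac{\lambda'(x-\mathbb EX_s)^2}{2S}.$$
The information at time $\lambda'$ is therefore at least $\lambda'v/(2S)$.

If $p_s=Ky_s$, the expected information is at least $Ky_s\lambda'v/(2S)=\lambda y_sv/2$. If $p_s=1$, the sensing time does not decrease. In both cases the replacement does not increase the expected entropy. This proves (12) for independent sampling.

To control $|T|$, use randomized pipage rounding [16]. While two coordinates of $p$ are fractional, make a mean-zero random step along $e_s-e_r$ that makes one of them integral. If one fractional coordinate remains, round it at random. Then $|T|\le\lceil\sum_sp_s\rceil\le\lceil KB\rceil$.

The Hessian in Fact 1 has nonnegative entries, so $T\mapsto F_\nu(\lambda'\mathbf 1_T)$ is supermodular. Its multilinear extension is therefore concave along $e_s-e_r$ and linear in each coordinate. No step increases its expectation, and (12) follows. $\square$

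## APPENDIX F: PROOF OF THEOREM 4

**A threshold property.** We first show that for $t>0$ and $\ell\ge1$,
$$W(\tau)\le Q(t)\ \Longrightarrow\ W(\ell^2\tau)\le Q(\ell t). \tag{13}$$
Let $u_i$ be the mean vectors at $\tau$. Testing any two hypotheses shows that $\|u_i-u_j\|\ge2t$.

By the minimax theorem, a minimax decoder is Bayes for a least favorable prior $p$. The means are distinct, so ties have measure zero. Every $p_i$ is positive, since otherwise $H_i$ would never be output. The decoder is thus the deterministic MAP rule for $p$. It is correct under $H_i$ when the noise lies in
$$K_i=\Big\{z:\langle z,u_j-u_i\rangle\le\tfrac12\|u_j-u_i\|^2+\ln\frac{p_i}{p_j}\ \text{ for all }j\Big\},$$
and $\gamma(K_i)\ge1-Q(t)$.

At design $\ell^2\tau$, output the $j$ that maximizes $\langle Y,u_j\rangle-\frac\ell2\|u_j\|^2+\ln p_j$. Its success region is $K_i$ with each right-hand side increased by $\frac{\ell-1}2\|u_j-u_i\|^2$. This region contains the $(\ell-1)t$-neighborhood of $K_i$. The Gaussian isoperimetric inequality gives (13).

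**The algorithm.** Put $\delta=1/\ln(1/\varepsilon)$, $c=1+\delta$, $\theta=\delta/n$, and
$$\mathcal N=\{\nu:\nu_i\ge1/m,\ |\nu|=2\}.$$
The function $f(y,\nu)=F_\nu(c(y+\theta\mathbf 1))$ is convex in $y$ by Fact 1 and concave in $\nu$ by (1). Applying Lemma 1 to the minimax decoder at $y^*$ gives $\min_{\mathcal P}\max_{\mathcal N}f\le3\varepsilon/\delta$ for small $\varepsilon$.

The partial derivatives of $f$ have the unbiased estimators $-c\,{\rm Var}(X_s\mid Y)$ and $-\ln q_i^\nu(Y)$. Their second moments are polynomially bounded, by the argument for (11) and by $\mathbb E_i[1/q_i^\nu]\le2m$.

Consider a convex–concave problem on compact convex sets of diameter at most $D$, with unbiased gradient estimates of second moment at most $M^2$. Then $N$ steps of averaged stochastic gradient descent–ascent give expected duality gap $O(DM/\sqrt N)$ [21, §3]. In polynomial time we thus find $\bar y$ with $\mathbb E\max_{\mathcal N}f(\bar y,\nu)\le4\varepsilon/\delta$.

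Let $\tau=c(\bar y+\theta\mathbf 1)$, which lies in $(1+\delta)^2\mathcal P$. Every prior is dominated by a member of $\mathcal N$. By (2) and the minimax theorem, $W(\tau)\le\max_{\mathcal N}f(\bar y,\nu)$. So with probability at least $1/2$,
$$W(\tau)\le8\varepsilon/\delta=:Q(t),\qquad t^2=\Theta(\ln(1/\varepsilon)).$$
Since $Q(z)e^{z^2/2}$ is decreasing, $Q(\ell t)\le Q(t)e^{-(\ell^2-1)t^2/2}$. Take $\ell^2=1+2\ln(8/\delta)/t^2$. Then (13) gives $W(\ell^2\tau)\le\varepsilon$, and $\lambda=\ell^2(1+\delta)^2$ has the stated size. $\square$

## APPENDIX G: PROOF OF THEOREM 5

A Label Cover instance is a simple biregular bipartite graph $(U,V,E)$ with maps $\phi_{wv}:\Sigma_U\to\Sigma_V$ on its edges. A labeling satisfies edge $wv$ if $\phi_{wv}$ sends the label of $w$ to the label of $v$. For every $\xi>0$ there are constant alphabets for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most a fraction $\xi$ of the edges [18], [19].

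**Constants.** Choose a positive rational $\alpha\in(1/\lambda-\eta/2,\,1/\lambda)$ and a rational $\omega>0$ with $\alpha\lambda(1+\omega)^3\le1-3\omega$. We will then choose, in order, $K$, then $t\ge2$ and $\xi$, then $D$, and then a power of two $M$. We may assume $|U|\ge D$. Let $\mathsf H$ be an $M\times M$ Hadamard matrix. Let $A$ be rational with $1+\omega/2\le A^2/(2\ln M)\le1+\omega$.

**Hypotheses.** Call a tuple $u\in U^t$ *adjacent* to $(j,v)\in[t]\times V$ if its $j$th entry $u[j]$ is a neighbor of $v$. A *context* consists of:

- a pair $(j,v)$;
- a set $S\subseteq\Sigma_V$ containing each label independently with probability $\alpha$;
- distinct tuples $u_1,\dots,u_D$ adjacent to $(j,v)$.

To make contexts equiprobable, write $\alpha=q'/q$ and encode $S$ as the preimage of $[q']$ under an arbitrary map $\Sigma_V\to[q]$. A hypothesis is a context together with messages $k_1,\dots,k_D\in[M]$. The prior is uniform.

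**Sensors.** There is a sensor $(u,\ell,r)$ for every $u\in U^t$, $\ell\in\Sigma_U^t$ and $r\in[M]$. Given a context, call the pair $(u,\ell)$ *active* if $u$ is adjacent to $(j,v)$ and $\phi_{u[j]v}(\ell[j])\in S$. Sensor $(u_d,\ell,r)$ has mean $A\,\mathsf H_{k_dr}$ if $(u_d,\ell)$ is active. All other sensors of this form have mean zero.

One additional sensor has mean equal to a large constant times the index of the context. The budget is $B_0=(1+\omega)|U|^t$. The instance has polynomial size.

**Completeness.** Take a satisfying labeling, and let $\ell(u)$ be the tuple of labels of $u$. Give time $1/M$ to each sensor $(u,\ell(u),r)$, and time $\omega|U|^t$ to the additional sensor. The latter identifies the context with arbitrarily small error.

With probability $\alpha$, the label of $v$ lies in $S$. Each message is then carried by one of $M$ orthogonal signals of energy $A^2$, so its error tends to 0 as $M\to\infty$. For large $M$, the total error is at most $1-\alpha+\eta/2\le1-1/\lambda+\eta$.

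**Soundness.** Fix a design of cost at most $\lambda B_0$. Let $z_{u,\ell}$ be the total time of the sensors $(u,\ell,\cdot)$. The *load* $\sum_\ell z_{u,\ell}$ of a uniformly random tuple has mean at most $\lambda(1+\omega)$. Let $\tilde z$ equal $z$ on tuples of load at most $K$, and zero on the others. Put $f(u)=\sum_\ell\tilde z_{u,\ell}\in[0,K]$.

For $o\in\Sigma_V$, averaging over tuples $u$ adjacent to $(j,v)$, define
$$\mu_{jv}(o)=\mathbb E_u\sum_{\ell:\ \phi_{u[j]v}(\ell[j])=o}\tilde z_{u,\ell},\qquad C=\sum_{o\in S}\mu_{jv}(o).$$
By biregularity, $\mathbb EC=\alpha\,\mathbb Ef\le\alpha\lambda(1+\omega)$. We bound the variance of $C$ in two parts.

First, let $f_j(w)=\mathbb E[f(u)\mid u[j]=w]$. The coordinates of a uniform tuple are independent, so $\sum_j{\rm Var}f_j\le{\rm Var}f\le K^2$. Now $\mathbb E[C\mid j,v]$ is $\alpha$ times the average of $f_j$ over the neighbors of $v$. Its variance is therefore at most $K^2/t$.

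Second, ${\rm Var}(C\mid j,v)\le\sum_o\mu_{jv}(o)^2\le K\max_o\mu_{jv}(o)$. Fix $j$, and label each $v$ by a maximizer of $\mu_{jv}$. Label each $w\in U$ at random, choosing $l$ with probability at least
$$K^{-1}\,\mathbb E\Big[\sum_{\ell:\ \ell[j]=l}\tilde z_{u,\ell}\ \Big|\ u[j]=w\Big].$$
These quantities sum to at most 1 over $l$. The labeling satisfies an expected fraction at least $K^{-1}\mathbb E_v\max_o\mu_{jv}(o)$ of the edges, and this is at most $\xi$. Combining the two parts gives
$${\rm Var}\,C\le K^2(1/t+\xi).$$

Call an adjacent tuple *lit* if its active pairs receive total time more than $(1+\omega)^{-2}$. By Markov's inequality, the fraction of lit tuples is at most the fraction with load above $K$, plus $(1+\omega)^2C$. By the inequalities of Markov and Chebyshev, this sum is at most $\alpha\lambda(1+\omega)^3+2\omega\le1-\omega$, except with probability
$$\frac{\lambda(1+\omega)}{K\omega}+\frac{(1+\omega)^4K^2(1/t+\xi)}{\omega^2}$$
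over $(j,v,S)$. Choose $K$, and then $t$ and $\xi$, to make this probability at most $\eta/3$. Choose $D$ with $(1-\omega)^D\le\eta/3$. Then, with probability at least $1-2\eta/3$, some $u_d$ is not lit.

Reveal the context to the decoder. The messages are then independent and are observed through disjoint sets of sensors. If $u_d$ is not lit, all $M$ signals for $k_d$ have the same energy $E\le2\ln M/(1+\omega)$.

The log-likelihood ratio of the true signal against pure noise has law $N(E/2,E)$. A change of measure bounds the probability of decoding $k_d$ by
$$\Pr\big(N(E/2,E)>z\big)+e^z/M$$
for any $z$. With $z=\ln M/(1+\omega/2)$, this tends to 0 as $M\to\infty$, uniformly over such $E$. Choose $M$ to make it at most $\eta/3$. The MAP rule then succeeds with probability at most $\eta$. $\square$
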